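# Dynamic programming based on high order Runge–Kutta methods in stochastic control: an order barrier and the minimal number of decision variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** In deterministic optimal control, a Runge–Kutta (RK) discretization with a free control in each stage turns the Bellman recursion into a method of high order. In this paper, we determine what replaces this fact for diffusions. We first prove an order barrier. For two fixed problems with additive noise, we compute exactly the smallest worst-case value error of all discretizations with $N$ adapted stage controls, nonnegative adapted weights and problem-independent coefficients. It decays only like $N^{-2}$, whatever the tableau and the size of the scenario tree. We then ask how many real decision variables per step a Bellman recursion needs for local order $r$. We consider smooth problems whose Hamiltonian has a nondegenerate interior minimizer, and transition laws that depend smoothly on the variables. At least $d_r$ variables are needed, where $d_r$ is the rank of the map from the value function to the Itô–Taylor coefficients of weight less than $r$ of the optimal control. Wherever this rank is locally constant, $d_r$ variables suffice. In dimension $n$, we have $d_r\le n$ without noise, but $d_r=\binom{n+r}{r}-1$ for a fully actuated system with nondegenerate uncontrolled noise.

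**Key words.** stochastic optimal control, dynamic programming, Runge–Kutta method, order barrier, feedback law

## 1. Introduction

A direct method replaces an optimal control problem by a discrete one, which dynamic programming then solves backwards, one step at a time. Without noise, this can be done with high accuracy. One takes a suitable RK method and treats the control in every stage as an unknown [4, 8, 9]. Xie and Gang [23] derived this construction from the discrete Hamilton–Jacobi–Bellman (HJB) equation, and built on it high order versions of the discrete and iterative linear quadratic regulators (DLQR and ILQR). The attraction of their viewpoint is that it produces feedback, and feedback matters most under noise [21]. This leads to two tasks.

**Task (1):** How accurate can a discretization with internal-stage controls be when the state is driven by noise?

**Task (2):** How many decision variables does one step of a Bellman recursion need for order $r$, and what should they be?

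The standard recursions for diffusions are Markov chain approximations [14], semi-Lagrangian schemes [5, 7] and piecewise constant policies [10, 13]. They are monotone, which is the key to convergence to viscosity solutions [1]. As a rule they have order one in time on smooth problems. Picarelli and Reisinger [16] point out that a better integrator for the state equation improves one side of the error bound. Higher order has been obtained by leaving the class of discrete control problems, for instance with filtered schemes [3] or with RK methods for backward equations. For the latter, Chassagneux and Crisan [6] reach order three and show that four explicit stages do not give order four. We know of no earlier answer to either task for the discrete control problems themselves.

Theorem 3.1 answers Task (1) for additive noise. It gives the exact minimax error of all $N$-stage discretizations on two explicit problems, and this error is of order $N^{-2}$. The closest earlier result is the order two barrier for splitting methods with positive steps [2, 17, 19]. Our theorem assumes no splitting structure and no repeated step, and it allows arbitrary filtrations, noise distributions and adapted weights.

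Theorem 4.1 answers Task (2) for smooth problems with a nondegenerate interior optimal control. The least number of variables is the rank of an explicit finite-dimensional map, wherever that rank is locally constant. For a deterministic linear quadratic system it is a Kalman rank. With nondegenerate noise and full actuation, it is the number of derivatives of the value function of orders $1,\dots,r$. The lower bound contains the classical bound on the number of nodes of a positive cubature formula for the Gaussian measure [18].

The proof of the lower bound borrows Yomdin's idea of replacing smooth maps by polynomials on small cubes [24]. The matching construction uses cubature on Wiener space [15]. Expansions of controls in iterated integrals have been used for computation in [11].

### 1.1. Overview and notations

Section 2 defines the recursions and the number $d_r$. Section 3 proves the order barrier. Section 4 states the theorem on decision variables and proves its lower bound. Section 5 constructs a method that attains it.

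We write $\mathcal D\phi=(\nabla\phi,\nabla^2\phi)$. The space $C_b^\infty$ consists of the smooth functions that are bounded together with all derivatives. The *$q$-jet* of $\phi$ at $x$ is its Taylor polynomial of degree $q$, without the constant term. The monomial $t^j(y-x)^\beta$ has *parabolic degree* $2j+|\beta|$. For a process $u$, we put $\|u\|_h^2=E\int_0^h|u(t)|^2dt$. The letters $c_1,c_2$ denote positive constants independent of $h$, which may change from line to line.

## 2. Continuous and discrete dynamic programming

Consider the following problem.

**Problem 2.1**
$$
\min_u\ E\Big[\int_0^{t_f}C(x(t),u(t))\,dt+\Phi(x(t_f))\Big]
$$
subject to
$$
dx=f(x,u)\,dt+\sigma(x,u)\,dW,\qquad x(0)=a .
$$

Here $x(t)\in\mathbb R^n$, $W$ is an $n_w$-dimensional Brownian motion, and $u$ is progressively measurable with values in $U\subset\mathbb R^m$. The matrix $\sigma$ may be degenerate or zero. For $z=(p,M)$ with $M$ symmetric, put
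$$
\mathcal H(x,u,z)=C(x,u)+p^Tf(x,u)+\tfrac12\operatorname{tr}\big(\sigma\sigma^T(x,u)M\big),\qquad H(x,z)=\min_{u\in U}\mathcal H(x,u,z).
$$

**Assumption 2.1.** The set $U$ is compact and convex, and $f,\sigma,C\in C_b^\infty$. There are an open set $\mathcal O$ and a smooth map $\hat u:\mathbb R^n\times\mathcal O\to U$ with the following properties, uniformly for $x\in\mathbb R^n$ and for $z$ in compact subsets of $\mathcal O$. All derivatives of $\hat u$ are bounded, $\hat u$ stays away from $\partial U$, and
$$
\mathcal H(x,u,z)-\mathcal H(x,\hat u(x,z),z)\ge c_1|u-\hat u(x,z)|^2\qquad(u\in U). \tag{2.1}
$$

This assumption is in force everywhere except in Theorem 3.1 and Example 3.1. If $\sigma$ does not depend on $u$, then $\hat u$ does not depend on $M$, and we let $\mathcal O$ put no restriction on $M$. We call a bounded subset of $C_b^\infty(\mathbb R^n)$ *admissible* if the values $\mathcal D\phi(y)$ of its members lie in one compact subset of $\mathcal O$.

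Let $J_h(u;\phi)$ be the cost of $u$ with initial state $x$, horizon $h$ and terminal cost $\phi$. The exact Bellman operator is $S_h\phi(x)=\inf_uJ_h(u;\phi)$, and the value function satisfies $V(t,\cdot)=S_hV(t+h,\cdot)$. We compare $S_h$ with recursions of the following form.

**Problem 2.2** (Bellman recursion with $D$ decision variables)
$$
V_k=T_hV_{k+1},\qquad T_h\phi(x)=\inf_{\kappa\in K}\Big\{\ell_h(x,\kappa)+\int\phi(y)\,P_h(x,\kappa;dy)\Big\}. \tag{2.2}
$$

Here $K\subset\mathbb R^D$ is compact and independent of $h$, and $P_h$ is a probability measure. The data $\ell_h$ and $P_h$ may depend on $f,\sigma,C$ in any way, but not on $\phi$.

**Definition 2.2.** The recursion is *regular* at $x$ if, for each $\psi\in C_c^\infty$, the function $\kappa\mapsto\int\psi\,dP_h(x,\kappa;\cdot)$ extends smoothly to a fixed neighbourhood of $K$, with each derivative bounded uniformly in $h$.

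It has *local error $O(h^\lambda)$ near $(\phi_0,x)$* if $T_h\phi(x)-S_h\phi(x)=O(h^\lambda)$ uniformly on every admissible subset of some neighbourhood of $\phi_0$ in $C_b^\infty$. It has *order $r$* there if this holds with $\lambda=r+1$.

An RK step with stage controls on a finite scenario tree is regular, with $\kappa$ listing all the controls. So are piecewise constant policies and smooth finite-dimensional families of feedback laws. Some regularity is needed to count variables, since a space-filling curve would reduce any ball $K$ to an interval.

Fix $r\ge1$. The HJB equation $\partial_\tau v=H(y,\mathcal Dv)$ with $v(0)=\phi$ has the Taylor polynomial
$$
v^\phi(\tau,y)=\sum_{j=0}^r\frac{\tau^j}{j!}F_j[\phi](y),\qquad F_0[\phi]=\phi,\quad F_1[\phi]=H(\cdot,\mathcal D\phi),\quad F_{j+1}[\phi]=F_j'[\phi]F_1[\phi].
$$
Here $F_j'$ is the linearization of $F_j$, and $F_j[\phi]$ involves derivatives of $\phi$ of order at most $2j$. For small $|\tau|$, define the feedback law
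$$
\pi^\phi(\tau,y)=\hat u\big(y,\mathcal Dv^\phi(\tau,y)\big).
$$
Let $u^\phi$ be the control process generated on $[0,h]$, from the state $x$, by $\pi^\phi(h-t,y)$.

Next we recall the Itô–Taylor expansion [12, Chapter 5]. For a smooth feedback law $\pi(t,y)$, let
$$
L_0=\partial_t+f\cdot\nabla+\tfrac12\operatorname{tr}(\sigma\sigma^T\nabla^2),\qquad L_i=\sigma_i\cdot\nabla\quad(1\le i\le n_w),
$$
where $\sigma_i$ is the $i$-th column of $\sigma$ and all coefficients are evaluated at $(y,\pi(t,y))$. The *weight* $\|\alpha\|$ of a word $\alpha=(i_1,\dots,i_k)$ is its length plus its number of zeros. Put
$$
\Gamma_\alpha[\pi]=L_{i_1}\cdots L_{i_k}\pi(0,x),\qquad \Gamma[\pi]=(\Gamma_\alpha[\pi])_{\|\alpha\|<r},
$$
including the empty word. If $\pi$ ranges over a bounded subset of $C_b^\infty$, the control that it generates satisfies
$$
u(t)=\sum_{\|\alpha\|<r}\Gamma_\alpha[\pi]\,I_\alpha(t)+O(t^{r/2})\quad\text{in }L^2, \tag{2.3}
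$$
where the $I_\alpha$ are the iterated Itô integrals of $(t,W)$. The vector $\Gamma[\pi]$ is a smooth function of the Taylor coefficients of $\pi$ at $(0,x)$ of parabolic degree less than $r$.

Define
$$
\mathcal J_h(\phi)=\Gamma\big[(t,y)\mapsto\pi^\phi(h-t,y)\big],\qquad \mathcal J=\mathcal J_0 .
$$
Thus $\mathcal J(\phi)$ lists the first coefficients of the optimal control when the current value function is $\phi$. Counting derivatives shows that $\mathcal J(\phi)$ is a smooth function of the $q$-jet of $\phi$ at $x$, where
$$
q=r\ \text{ if $\sigma$ does not depend on $u$},\qquad q=r+1\ \text{ otherwise}.
$$

**Definition 2.3.** The number $d_r=d_r(\phi,x)$ is the rank of the differential of $\mathcal J$ at the $q$-jet of $\phi$.

The next proposition links the cost of one step with these coefficients. Its proof is in Appendix A.

**Proposition 2.4.** *The following hold for small $h$, uniformly in $x$ and for $\phi$ in an admissible set.*

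*(a) For every control $u$,*
$$
c_1\|u-u^\phi\|_h^2-c_2h^{r+1}\le J_h(u;\phi)-v^\phi(h,x)\le c_2\|u-u^\phi\|_h^2+c_2h^{r+1}.
$$
*In particular, $S_h\phi=v^\phi(h,\cdot)+O(h^{r+1})$.*

*(b) Let $u,u'$ be generated by $U$-valued feedback laws $\pi,\pi'$ from a bounded subset of $C_b^\infty$, and put $\Delta=|\Gamma[\pi]-\Gamma[\pi']|$. Then*
$$
c_1h^r\Delta^2-c_2h^{r+1}\le\|u-u'\|_h^2\le c_2h\Delta^2+c_2h^{r+1}.
$$

*(c) $\mathcal J_h(\phi)=\mathcal J(v^\phi(h,\cdot))+O(h^{r/2})$.*

## 3. Order barrier for internal-stage controls

In this section $\sigma$ is constant. We number the stages of all time steps consecutively by $j=1,\dots,N$. An *$N$-stage discretization* consists of the following data on some probability space:

- $\sigma$-fields $\mathcal G_1\subset\dots\subset\mathcal G_N$, which give the information available in each stage;
- $\mathcal G_j$-measurable weights $\beta_j\ge0$ with $\sum_j\beta_j=t_f$;
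- arbitrary random coefficients $a_{jl}$;
- random vectors $\xi$ and $\xi_j$ that replace $W(t_f)$ and its stage values, where $\xi$ has moments of all orders.

These data may depend on $t_f$ and $n_w$, but not on $f,\sigma,C,\Phi$. They define the following problem.

**Problem 3.1**
$$
\min\ E\Big[\sum_j\beta_jC(x_j,u_j)+\Phi(x_f)\Big]
$$
over $\mathcal G_j$-measurable controls $u_j$ with moments of all orders, subject to
$$
x_j=a+\sum_la_{jl}f(x_l,u_l)+\sigma\xi_j,\qquad x_f=a+\sum_j\beta_jf(x_j,u_j)+\sigma\xi .
$$

For $\sigma=0$ and weights $hb_i$, this is the discretization of [9, 23]. A finite probability space gives a scenario tree. The $\sigma$-fields need not correspond to the stage times, so the controls may look ahead.

We use two test problems, with scalar $W$, unconstrained controls and initial state $0$:
$$
\text{(I)}\qquad dx=u\,dt+dW,\qquad C=u^2,\qquad \Phi=x^2;
$$
$$
\text{(II)}\qquad
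\begin{gathered}
dx_1=dW,\qquad dx_2=u_1^2\,dt,\qquad dx_3=u_1u_2\,dt,\\
C=(u_1-1)^2+u_2^2,\qquad \Phi=x_2x_1^2-2x_3x_1+\frac{x_1^2}{1+t_f}.
\end{gathered}
$$
With $\tau=t_f-t$, their value functions are
$$
\frac{x^2}{1+\tau}+\log(1+\tau),\qquad \Big(x_2+\frac1{1+t_f}\Big)(x_1^2+\tau)-2x_3x_1+\tau-\log(1+\tau).
$$
Both are smooth, and both optimal feedback laws are affine in the state. Let $e_{\rm I}$ and $e_{\rm II}$ be the discrete optimal values minus the exact ones.

The main result of this section follows. We prove it at the end of the section.

**Theorem 3.1 (Order barrier).** *Let $t_f>0$, $N\ge1$ and $\Lambda=\log(1+t_f)$. Then*
$$
\min\ \max\big(|e_{\rm I}|,|e_{\rm II}|\big)=2N\sinh\frac{\Lambda}{2N}-\Lambda\ \ge\ \frac{\Lambda^3}{24N^2},
$$
*where the minimum is over all $N$-stage discretizations.*

**Remark 3.2.** Negative weights do not help. If $\beta_j<0$ with positive probability, the discrete version of (II) is unbounded below, as the proof shows.

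**Remark 3.3.** The barrier is not caused by unbounded data. Take a one-step method with $N$ stages and finitely many scenarios, whose weights scale like $h$ and whose noises scale like $\sqrt h$. Apply the theorem with $t_f=h$. Now restrict the controls to $|u|\le2$, and cut off $\Phi$ outside a small fixed ball. Assumption 2.1 then holds, with admissible terminal costs.

For small $h$ the discrete values do not change. Indeed, the discrete states stay within $O(\sqrt h)$ of the origin, and the minimizers found in the proof satisfy $|u|<2$. The exact values change by $O(h^4)$, by Proposition 2.4(a) with $r=3$. Hence the local error on one of the two problems is at least $h^3/(24N^2)-O(h^4)$.

**Example 3.1.** The obvious stochastic version of DLQR chooses all stage controls of a step first, and then adds the Brownian increment. For every RK method with nonnegative weights of sum one, formula (3.2) below gives
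$$
e_{\rm I}=\sum_{k=1}^{t_f/h}\frac{h}{1+t_f-kh}-\Lambda=\frac{t_f}{2(1+t_f)}\,h+O(h^2).
$$
Thus the order is one, whatever the tableau.

Order two is reached for general problems by a Strang splitting. Let $\zeta,\zeta'$ be independent, finitely valued, and have the standard Gaussian moments up to degree five. Let the single stage control $u$ have weight $h$ and depend on $\zeta$, and set
$$
x_1=x+\sqrt{h/2}\,\sigma\zeta+\tfrac h2f(x_1,u),\qquad x_+=x+hf(x_1,u)+\sqrt{h/2}\,\sigma(\zeta+\zeta').
$$

**Proposition 3.4.** *Under Assumption 2.1 with constant $\sigma$, this method has local error $O(h^3)$, uniformly on admissible sets.*

*Proof.* We have $T_h=N_hG_hN_h$, where $N_h\phi=E\phi(\cdot+\sqrt{h/2}\,\sigma\zeta)$ and $G_h$ is the noise-free Bellman operator of the midpoint rule. With $A=\frac12\operatorname{tr}(\sigma\sigma^T\nabla^2)$, we have $N_h=1+\frac h2A+\frac{h^2}8A^2+O(h^3)$ on smooth functions.

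Put $g(y,u)=C+f\cdot\nabla\psi$ and $G[\psi]=\min_ug$. Then
$$
G_h\psi=\min_u\{\psi+hg+\tfrac{h^2}2f\cdot\nabla_yg\}+O(h^3).
$$
By (2.1), replacing the minimizer by $\hat u$ changes this by $O(h^3)$. Hence $G_h\psi=\psi+hG[\psi]+\frac{h^2}2G'[\psi]G[\psi]+O(h^3)$. Multiplying out gives
$$
T_h\phi=\phi+h(A\phi+G[\phi])+\tfrac{h^2}2(A+G'[\phi])(A\phi+G[\phi])+O(h^3).
$$
This is $S_h\phi+O(h^3)$ by Proposition 2.4(a) with $r=2$. ∎

We now prove the theorem.

*Proof of Theorem 3.1.* In both problems $f$ and $C$ do not depend on the state, so the stage states drop out. Put
$$
s_j=1+t_f-\sum_{l\le j}\beta_l,\qquad \bar\xi_j=E[\xi\mid\mathcal G_j],\qquad w_j=1+\operatorname{Var}(\xi\mid\mathcal G_j),
$$
and $\bar\xi_{N+1}=\xi$. Then $s_0=1+t_f$, $s_N=1$, and $s_j$ is $\mathcal G_j$-measurable. Define the random step function $w(s)=w_j$ for $s_j\le s<s_{j-1}$.

For (I), let $Z_j=\bar\xi_j+\sum_{l<j}\beta_lu_l$, so that $Z_{N+1}=x_f$. Completing the square gives
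$$
\beta_ju_j^2+\frac{(Z_j+\beta_ju_j)^2}{s_j}=\frac{Z_j^2}{s_{j-1}}+\frac{\beta_js_{j-1}}{s_j}\Big(u_j+\frac{Z_j}{s_{j-1}}\Big)^2. \tag{3.1}
$$
Moreover, $Z_{j+1}=Z_j+\beta_ju_j+(\bar\xi_{j+1}-\bar\xi_j)$, and the last term has conditional mean zero given $\mathcal G_j$. Take expectations in (3.1) and sum over $j$. It follows that $u_j=-Z_j/s_{j-1}$ is optimal, with value
$$
V_{\rm I}^d=\frac{E\bar\xi_1^2}{s_0}+\sum_{j=1}^NE\,\frac{(\bar\xi_{j+1}-\bar\xi_j)^2}{s_j}. \tag{3.2}
$$
Write $1/s_j=1/s_0+\sum_{l\le j}(1/s_l-1/s_{l-1})$, and use $E[\sum_{j\ge l}(\bar\xi_{j+1}-\bar\xi_j)^2\mid\mathcal G_l]=w_l-1$. This yields
$$
V_{\rm I}^d=\frac{E\xi^2}{s_0}+E\int_1^{s_0}\frac{w(s)-1}{s^2}\,ds. \tag{3.3}
$$

For (II), the discrete cost equals
$$
\frac{E\xi^2}{s_0}+E\sum_j\beta_j\big[(u_{j1}-1)^2+(u_{j1}\xi-u_{j2})^2\big].
$$
Given $\mathcal G_j$, the bracket has mean
$$
(u_{j1}-1)^2+(w_j-1)u_{j1}^2+(u_{j1}\bar\xi_j-u_{j2})^2.
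$$
It is minimized by $u_{j1}=1/w_j$ and $u_{j2}=\bar\xi_j/w_j$. Thus
$$
V_{\rm II}^d=\frac{E\xi^2}{s_0}+E\int_1^{s_0}\frac{w(s)-1}{w(s)}\,ds. \tag{3.4}
$$

The exact values are given by (3.3) and (3.4) with $w(s)=s$ and $E\xi^2=t_f$. Subtraction gives the identity
$$
e_{\rm I}-e_{\rm II}=E\int_1^{s_0}\Big(\frac{w}{s^2}-\frac2s+\frac1w\Big)ds=E\int_1^{s_0}\frac{(w(s)-s)^2}{w(s)\,s^2}\,ds. \tag{3.5}
$$

Let $\delta_j=\log(s_{j-1}/s_j)$. The integral over $[s_j,s_{j-1}]$ equals
$$
w_j\Big(\frac1{s_j}-\frac1{s_{j-1}}\Big)+\frac{s_{j-1}-s_j}{w_j}-2\delta_j\ \ge\ 4\sinh\frac{\delta_j}2-2\delta_j,
$$
with equality for $w_j=\sqrt{s_{j-1}s_j}$. The right side is convex in $\delta_j\ge0$, and $\sum_j\delta_j=\Lambda$. Hence $e_{\rm I}-e_{\rm II}\ge4N\sinh(\Lambda/2N)-2\Lambda$, which is the lower bound.

For equality, take $s_j=s_0^{1-j/N}$ and $\xi=W(t_f)$. Let $\mathcal G_j$ be generated by $W$ up to time $s_0-\sqrt{s_{j-1}s_j}$. Then $w_j=\sqrt{s_{j-1}s_j}$, and (3.3) and (3.4) give $e_{\rm I}=-e_{\rm II}=2N\sinh(\Lambda/2N)-\Lambda$. ∎

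## 4. The minimal number of decision variables

A large scenario tree has many decision variables, and by Section 3 they are the wrong ones for order three. We now turn to arbitrary recursions of the form (2.2).

**Theorem 4.1 (Minimal number of decision variables).** *Let Assumption 2.1 hold, let $\{\phi_0\}$ be admissible, and let $x\in\mathbb R^n$ and $r\ge1$.*

*(i) If a recursion with $D$ decision variables is regular at $x$ and has local error $O(h^{r+\gamma})$ near $(\phi_0,x)$ for some $\gamma>0$, then $D\ge d_r(\phi_0,x)$.*

*(ii) If the rank of $\mathcal J$ is constant near the jet of $\phi_0$, there is a regular recursion of order $r$ near $(\phi_0,x)$ with $D=d_r(\phi_0,x)$. Its transition laws have finite support.*

The rank is lower semicontinuous and integer valued, so the hypothesis of (ii) holds on an open dense set of jets. We prove (i) at the end of this section and (ii) in Section 5.

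The following values of $d_r$ are computed in Appendix B. The derivatives of $\hat u$ are taken at $(x,\mathcal D\phi_0(x))$.

**Proposition 4.2.**

*(a) If $\sigma=0$, then $d_r\le n$. If moreover $f=Ay+Bu$ and $C=\frac12y^TQy+\frac12u^TRu$ for $y$ near $x$ and $u\in U$, with $R>0$, then*
$$
d_r=\operatorname{rank}\,[B,\ AB,\ \dots,\ A^{\lceil r/2\rceil-1}B].
$$

*(b) If $\sigma$ does not depend on $u$, $\sigma(x)$ has rank $n$, and $\partial_p\hat u$ has rank $m_0$, then*
$$
\binom{n+r}r-\binom{n-m_0+r}r\le d_r\le\binom{n+r}r-1 .
$$
*In the fully actuated case $m_0=n$, the two bounds agree and the rank is locally constant.*

*(c) If $\sigma(x,\hat u)$ has rank $n$ and $\partial_z\hat u$ is injective, then $d_r=\binom{n+r+1}{n}-1$, and the rank is locally constant.*

**Remark 4.3.** Without noise, the number of variables stays bounded as the order grows. Under the hypotheses of (b), even one effective input forces $D\ge\binom{n+r-1}{r-1}$. If $m_0=m\ge1$, then $d_2>m$. Hence a regular recursion that optimizes over one control value per step has order at most one, however accurately it integrates the state equation.

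**Remark 4.4.** The lower bound also applies when a feedback law is selected by a formula, as in ILQR, instead of by minimization. Suppose that a smooth family of laws contains, for each $\phi$, a member whose cost is within $O(h^{r+1})$ of the optimum. Then the infimum over this family has order $r$. For example, let $m=m_0=n$ in (b). Affine laws held fixed over a step have $n+n^2<d_3$ parameters, so they cannot give order three.

**Example 4.1.** Let $dx=u\,dt+dW$ and $C=\frac12|u|^2$. Where the control constraint is inactive, the HJB equation is solved by $-\log E\,e^{-\phi(x+W(\tau))}$. Take a cubature formula of degree $2r+1$ for the standard Gaussian measure, with nodes $\zeta_1,\dots,\zeta_L$ and weights $\lambda_j>0$. As in [20],
$$
-\log\sum_j\lambda_je^{-\phi(x+\sqrt h\zeta_j)}=\min_\kappa\sum_j\kappa_j\Big(\log\frac{\kappa_j}{\lambda_j}+\phi(x+\sqrt h\zeta_j)\Big),
$$
where $\kappa$ ranges over the probability vectors. This is a regular recursion of order $r$ with $D=L-1$. Theorem 4.1 therefore gives $L\ge\binom{n+r}r$, the classical lower bound for cubature [18]. For $n=1$, Gauss–Hermite quadrature attains it.

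We conclude the section with the proof of the lower bound. It uses the following consequence of Wongkew's theorem [22].

**Lemma 4.5.** *Let $Z$ be the zero set of a nonzero polynomial of degree at most $l$ on $\mathbb R^d$, and let $0<\rho\le1$. The points of the unit ball within distance $\rho$ of $Z$ form a set of volume at most $c(l,d)\rho$.*

*Proof of Theorem 4.1(i).* We may assume $\gamma\le1$. Put $d=d_r(\phi_0,x)$ and suppose that $D<d$.

*Step 1: strong concavity of the exact operator.* Choose $\psi_1,\dots,\psi_d\in C_c^\infty$ such that $\theta\mapsto\mathcal J(\phi_\theta)$ is an immersion at $0$, where $\phi_\theta=\phi_0+\sum_i\theta_i\psi_i$. The vector $\mathcal J_h(\phi_\theta)$ is smooth in $(h,\theta)$. Hence, for small $h$ and for $\theta,\theta'$ in a fixed small ball,
$$
|\mathcal J_h(\phi_\theta)-\mathcal J_h(\phi_{\theta'})|\ge c_1|\theta-\theta'|. \tag{4.1}
$$

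Let $F(\theta)=v^{\phi_\theta}(h,x)$. Each derivative of $F$ is bounded uniformly in $h$. Put $\bar\theta=(\theta+\theta')/2$ and $\bar u=u^{\phi_{\bar\theta}}$. Since the cost of a fixed control is affine in the terminal cost,
$$
2J_h(\bar u;\phi_{\bar\theta})=J_h(\bar u;\phi_\theta)+J_h(\bar u;\phi_{\theta'}).
$$
Applying Proposition 2.4(a) to the three terms, we obtain
$$
2F(\bar\theta)-F(\theta)-F(\theta')\ge c_1\big(\|\bar u-u^{\phi_\theta}\|_h^2+\|\bar u-u^{\phi_{\theta'}}\|_h^2\big)-c_2h^{r+1}.
$$
The sum in parentheses is at least $\frac12\|u^{\phi_\theta}-u^{\phi_{\theta'}}\|_h^2$. Proposition 2.4(b) and (4.1) now give
$$
2F(\bar\theta)-F(\theta)-F(\theta')\ge c_1h^r|\theta-\theta'|^2-c_2h^{r+1}. \tag{4.2}
$$

*Step 2: a good decision determines $\theta$.* We have $T_h\phi_\theta(x)=\inf_\kappa\{b(\kappa)+\theta\cdot\mu(\kappa)\}$, where
$$
b=\ell_h+\int\phi_0\,dP_h,\qquad \mu_i=\int\psi_i\,dP_h .
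$$
Put $G(\theta,\kappa)=b(\kappa)+\theta\cdot\mu(\kappa)-F(\theta)$. By the hypothesis on the local error, $G\ge-c_2h^{r+\gamma}$ everywhere. Also, each $\theta$ has some $\kappa=\kappa(\theta)$ with $G(\theta,\kappa)\le c_2h^{r+\gamma}$.

The left side of (4.2) equals $G(\theta,\kappa)+G(\theta',\kappa)-2G(\bar\theta,\kappa)$. For $\kappa=\kappa(\theta)$ and $\rho=h^{\gamma/4}$, it follows that
$$
G(\theta',\kappa)-G(\theta,\kappa)\ge c_1h^{r+\gamma/2}\qquad\text{whenever }|\theta'-\theta|=\rho, \tag{4.3}
$$
provided $h$ is small.

*Step 3: reduction to polynomials.* Fix $\eta>0$ with $(D+d)\eta<\gamma/4$, and an integer $k\ge2$ with $k\eta\ge r+1$. Let $\mathbb B$ be the ball $|\theta|\le h^\eta$. On $2\mathbb B$, the function $F$ is within $O(h^{r+1})$ of a polynomial $\tilde F$ of degree at most $k$. By adding an arbitrarily small multiple of $|\theta|^2$, we arrange that $\nabla^2\tilde F(0)$ is invertible.

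Cover $K$ by $O(h^{-D\eta})$ cubes of side $h^\eta$. By regularity, on each cube $\mu$ is within $O(h^{r+1})$ of a polynomial map $\tilde\mu:\mathbb R^D\to\mathbb R^d$ of degree at most $k$.

Let $\theta\in\mathbb B$, and take a cube that contains $\kappa=\kappa(\theta)$. By (4.3), the function $\theta'\mapsto\theta'\cdot\tilde\mu(\kappa)-\tilde F(\theta')$ is larger on the sphere $|\theta'-\theta|=\rho$ than at its centre. It therefore has a critical point $\theta''$ inside:
$$
\nabla\tilde F(\theta'')=\tilde\mu(\kappa),\qquad|\theta''-\theta|<\rho. \tag{4.4}
$$

*Step 4: volume count.* Since $D<d$, there is an integer $l$, independent of $h$, with $\binom{l+d}d>\binom{kl+D}D$. Comparing dimensions gives, for each cube, a nonzero polynomial $\Pi$ on $\mathbb R^d$ of degree at most $l$ with $\Pi\circ\tilde\mu\equiv0$.

The polynomial $\Pi\circ\nabla\tilde F$ has degree at most $kl$. It is nonzero, because $\nabla\tilde F$ is a local diffeomorphism at $0$. By (4.4), it vanishes within distance $\rho$ of $\theta$.

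Thus $\mathbb B$ is covered by the $\rho$-neighbourhoods of $O(h^{-D\eta})$ zero sets of bounded degree. Lemma 4.5 gives
$$
h^{d\eta}\le c_2h^{-D\eta+\gamma/4}.
$$
This contradicts the choice of $\eta$ as $h\to0$. ∎

## 5. A feedback method with the minimal number of decision variables

The proof above suggests what the decision variables should be: they should label the possible values of $\mathcal J$. We realize this with polynomial feedback laws.

### 5.1. Algorithm: feedback method based on cubature and RK discretization

One step from the state $x$ has four parts.

**(1) Choice of the decision variables.** Take a smooth family of $q$-jets $Y_\kappa$, $\kappa\in K$, in the domain of $\mathcal J$. Two choices are specified in Section 5.2.

**(2) Construction of the feedback law.** Let $\pi_\kappa(t,y)$ consist of the terms of parabolic degree less than $r$ in the Taylor series of $\pi^{Y_\kappa}(-t,y)$ at $(0,x)$. Multiply its nonconstant part by a cutoff that equals one near $(0,x)$. Since $\hat u$ stays away from $\partial U$, a fixed cutoff with small support makes $\pi_\kappa$ take values in $U$. By construction,
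$$
\Gamma[\pi_\kappa]=\mathcal J(Y_\kappa). \tag{5.1}
$$

**(3) Discretization of the closed loop.** Append the time and the accumulated cost to the state. Write the closed-loop system in Stratonovich form,
$$
dX=A_0(X)\,dt+\sum_{i=1}^{n_w}A_i(X)\circ dW_i .
$$
By [15], there are finitely many piecewise linear paths $\omega_j$ in $\mathbb R^{1+n_w}$, and weights $\lambda_j>0$ of sum one, that reproduce the expected Stratonovich iterated integrals of $(t,W)$ on $[0,1]$ up to weight $2r+1$. For vector fields in $C_b^\infty$, the solutions of
$$
dX=hA_0(X)\,d\omega_j^0+\sqrt h\sum_iA_i(X)\,d\omega_j^i
$$
then reproduce, with error $O(h^{r+1})$, the expectation at time $h$ of any smooth function with bounded derivatives.

On each linear piece of $\omega_j$, take one step of an explicit RK method of classical order $2r+1$. The vector field has size $O(\sqrt h)$, so this adds an error $O(h^{r+1})$. Denote the resulting state by $y_j(\kappa)$ and the resulting cost by $\ell_j(\kappa)$.

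**(4) Minimization.** Set
$$
T_h\phi(x)=\min_{\kappa\in K}\sum_j\lambda_j\big[\ell_j(\kappa)+\phi(y_j(\kappa))\big]. \tag{5.2}
$$

This is a recursion of the form (2.2). It is regular, because $y_j(\kappa)$ is a finite composition of smooth maps whose derivatives are bounded uniformly in $h$. The weights of the RK method may have either sign.

### 5.2. Convergence analysis

**Lemma 5.1.** *Let $\phi$ range over an admissible set. Suppose that for small $h$ there is always a $\kappa\in K$ with $\mathcal J(Y_\kappa)=\mathcal J(v^\phi(h,\cdot))$. Then (5.2) satisfies $T_h\phi(x)=S_h\phi(x)+O(h^{r+1})$, uniformly in $\phi$.*

*Proof.* Let $u^\kappa$ be the control generated by $\pi_\kappa$. By part (3), the sum in (5.2) equals $J_h(u^\kappa;\phi)+O(h^{r+1})$, uniformly in $\kappa$. Hence $T_h\phi(x)\ge S_h\phi(x)-c_2h^{r+1}$.

For the $\kappa$ in the hypothesis, (5.1) and Proposition 2.4(c) give $\Gamma[\pi_\kappa]-\mathcal J_h(\phi)=O(h^{r/2})$. Proposition 2.4(b) then gives $\|u^\kappa-u^\phi\|_h^2=O(h^{r+1})$. By Proposition 2.4(a), $J_h(u^\kappa;\phi)\le S_h\phi(x)+c_2h^{r+1}$. ∎

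*Proof of Theorem 4.1(ii).* By the constant rank theorem, there are a closed ball $K\subset\mathbb R^{d_r}$ and a smooth family $Y_\kappa$ whose images under $\mathcal J$ include the image of a neighbourhood of the jet of $\phi_0$. If $\phi$ is close to $\phi_0$ and $h$ is small, the jet of $v^\phi(h,\cdot)$ lies in this neighbourhood. Lemma 5.1 applies. ∎

Taking the whole jet as the decision variable gives a global method.

**Theorem 5.2.** *Let Assumption 2.1 hold, and suppose that $\{V(t,\cdot):0\le t\le t_f\}$ is admissible. Let $K$ be a compact set of $q$-jets in the domain of $\mathcal J$, whose interior contains the closure of the set of jets of $V(t,\cdot)$ at all times and points. Put $Y_\kappa=\kappa$. Then (5.2), started from $\Phi$, has $\binom{n+q}{n}-1$ decision variables and satisfies*
$$
\max_k\ \sup_x|V_k(x)-V(kh,x)|=O(h^r).
$$
*In case (b) with $m_0=n$ and in case (c) of Proposition 4.2, no regular recursion of order $r$ near $(\phi_0,x)$ has fewer variables.*

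*Proof.* Lemma 5.1 applies with $\phi=V((k+1)h,\cdot)$, and its constants are uniform in $x$ and $k$. Thus
$$
T_hV((k+1)h,\cdot)=V(kh,\cdot)+O(h^{r+1}).
$$
The operator $T_h$ is monotone and commutes with constants, so it is nonexpansive in the supremum norm. Summing the local errors proves the estimate. The last assertion follows from Theorem 4.1(i). ∎

### 5.3. Example: the second order method

Let $\sigma$ be constant. Suppose that, near the state under consideration, $f=f_0(y)+Bu$ and $C=\frac12y^TQy+\frac12u^TRu$ with $R>0$. For $r=2$, the decision variable in Theorem 5.2 is a pair $\kappa=(p,M)$ with $M$ symmetric, and
$$
\pi_\kappa(t,y)=-R^{-1}B^T\big(p+M(y-x)\big).
$$
This is the form of the affine law in ILQR. Here it acts inside the step, and its gain is a decision variable. If $B$ and $\sigma$ have rank $n$, Theorem 4.1 shows that the number $n+n(n+1)/2$ of variables cannot be reduced. Order three requires a further $n(n+1)(n+2)/6$ variables, one for each third derivative of the value function.

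## 6. Conclusion

Under noise, internal-stage controls no longer give high order. With additive noise, nested information and nonnegative adapted weights, their order is at most two, and two is attained. For smooth problems with a nondegenerate interior optimal control, a regular Bellman recursion of order $r$ needs at least $d_r$ decision variables. Polynomial feedback laws attain this number wherever the rank is locally constant.

Our results concern the discretization in time. They do not cover active control constraints or nonsmooth value functions. We have not optimized the number of cubature paths, and we make no claim about the running time of (5.2).

## Appendix A. Proof of Proposition 2.4

Write $v=v^\phi$ and $\pi=\pi^\phi$. For small $|\tau|$, the values of $\mathcal Dv$ lie in a compact subset of $\mathcal O$. The residual $\mathcal R=\partial_\tau v-H(\cdot,\mathcal Dv)$ is smooth and, by construction,
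$$
\partial_\tau^i\mathcal R=O(\tau^{r-i})\quad\text{in every }C^k\text{ norm},\qquad0\le i\le r. \tag{A.1}
$$

(a) Let $X$ be the state under $u$. Itô's formula for $v(h-t,X(t))$ and (A.1) give
$$
J_h(u;\phi)-v(h,x)=E\int_0^h\big[\mathcal H(X,u,\mathcal Dv)-H(X,\mathcal Dv)\big]dt+O(h^{r+1}),
$$
where $\mathcal Dv$ is evaluated at $(h-t,X(t))$. The integrand lies between two positive multiples of $|u-\pi(h-t,X)|^2$. The lower bound is (2.1). The upper bound holds because $\hat u$ is an interior minimizer.

Let $X^\phi$ be the state under $u^\phi$. The Itô isometry and Gronwall's inequality give
$$
\sup_{t\le h}E|X(t)-X^\phi(t)|^2\le c_2\|u-u^\phi\|_h^2.
$$
Since $\pi$ is Lipschitz, it follows that
$$
\|\pi(h-\cdot,X)-u^\phi\|_h\le c_2\sqrt h\,\|u-u^\phi\|_h.
$$
For small $h$, the norms $\|u-\pi(h-\cdot,X)\|_h$ and $\|u-u^\phi\|_h$ are therefore comparable. This proves (a).

(b) The processes $I_\alpha$ are linearly independent on $[0,1]$. Indeed, if a linear combination vanishes, so does its initial value. By uniqueness of the Itô decomposition, its integrands with respect to $dt$ and each $dW_i$ vanish too. These are combinations of shorter words, so induction applies.

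Equivalence of norms in finite dimension and Brownian scaling now show that, for constant vectors $g_\alpha$, the quantity $\|\sum_{\|\alpha\|<r}g_\alpha I_\alpha\|_h^2$ is comparable to $\sum_\alpha h^{\|\alpha\|+1}|g_\alpha|^2$. The remainder in (2.3) has squared norm $O(h^{r+1})$. Since $1\le\|\alpha\|+1\le r$, assertion (b) follows.

(c) Differentiate $\partial_\tau v=F_1[v]+\mathcal R$ repeatedly and use (A.1). This gives
$$
\partial_\tau^jv=F_j[v]+O(\tau^{r+1-j})\quad\text{in every }C^k\text{ norm},\qquad1\le j\le r.
$$
Put $\psi=v(h,\cdot)$. The $j$-th time derivatives of $v(h-t,\cdot)$ and $v^\psi(-t,\cdot)$ at $t=0$ then differ by $O(h^{r+1-j})$. Only indices $j\le(r-1)/2$ enter $\Gamma$, which proves (c). ∎

## Appendix B. Calculation of $d_r$

We prove Proposition 4.2.

(a) If $\sigma=0$, only words of zeros contribute. Thus $\mathcal J$ consists of the derivatives $u^{(j)}(0)$, $j\le\lceil r/2\rceil-1$, of the control along the closed-loop trajectory $x(t)$.

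By (A.1), the pair formed by $x(t)$ and $p(t)=\nabla v^\phi(-t,x(t))$ satisfies the canonical equations up to $O(t^r)$, with $p(0)=\nabla\phi(x)$. Hence $\mathcal J$ depends only on $p(0)$, and $d_r\le n$.

In the linear quadratic case, variations satisfy
$$
\delta u=-R^{-1}B^T\delta p,\qquad\delta\dot x=A\,\delta x+B\,\delta u,\qquad\delta\dot p=-A^T\delta p-Q\,\delta x,\qquad\delta x(0)=0.
$$
If $\delta u=O(t^j)$, then $\delta x=O(t^{j+1})$, and so
$$
\delta u^{(j)}(0)=-R^{-1}B^T(-A^T)^j\,\delta p(0).
$$
By induction, the kernel of the differential is the orthogonal complement of the columns of $B,\dots,A^{\lceil r/2\rceil-1}B$.

(b) and (c). The upper bounds are the dimensions of the spaces of $q$-jets. For the lower bounds, a variation $\delta\phi$ changes the feedback at time zero by
$$
\delta\pi(y)=\partial_z\hat u\big(y,\mathcal D\phi_0(y)\big)\,\mathcal D\delta\phi(y).
$$
Suppose that the first nonzero derivative of $\delta\pi$ at $x$ has order $j<r$. For a word $\alpha=(i_1,\dots,i_j)$ without zeros, $\Gamma_\alpha$ equals $\nabla^j\pi[\sigma_{i_1},\dots,\sigma_{i_j}]$ plus terms containing only lower derivatives of $\pi$. Its variation is therefore
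$$
\nabla^j\delta\pi(x)[\sigma_{i_1},\dots,\sigma_{i_j}].
$$
Since $\sigma$ has rank $n$, this is nonzero for some word. So the differential of $\mathcal J$ annihilates $\delta\phi$ only if $\delta\pi=O(|y-x|^r)$.

In case (c), $\partial_z\hat u$ has a smooth left inverse near $x$. Thus $\delta\pi=O(|y-x|^r)$ forces $\mathcal D\delta\phi=O(|y-x|^r)$, which means that the $(r+1)$-jet of $\delta\phi$ vanishes. The differential is injective.

In case (b), choose linear coordinates centred at $x$ whose first $m_0$ axes span the row space of $\partial_p\hat u$. Consider the monomials of degree at most $r$ that involve at least one of these $m_0$ coordinates. They span a space of dimension $\binom{n+r}r-\binom{n-m_0+r}r$.

Let $\delta\phi\ne0$ belong to this space, and let $\delta\phi_k$ be its lowest homogeneous part, of degree $k\le r$. Then $\delta\pi$ has the nonzero leading term $\partial_p\hat u\,\nabla\delta\phi_k$, of degree $k-1<r$. Hence the differential is injective on this space.

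Finally, an injective differential stays injective nearby. This gives the assertions on constant rank. ∎
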